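# A Short Proof of Finite Termination and Maximal Fairness for Utility Allocation in Multirate Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a multirate multicast network with $M$ receivers and link set $\mathcal L$. The utility functions are nondecreasing and satisfy the regularity conditions of Sarkar and Tassiulas, which permit jumps and flat pieces. These authors gave an algorithm for computing a maximally fair utility allocation, with a bound of $M+|\mathcal L|M^2$ iterations. We show by a short argument that progressive filling computes such an allocation in at most $M$ iterations. We also give a short analysis of the original algorithm. Its output is maximally fair whenever it stops. It can run forever if its free parameters are chosen badly, but it meets the stated bound under a simple rule for choosing them.

## 1 Introduction

The receivers of a layered multicast session can be served at different rates, and the value of a given rate differs from session to session. It is therefore natural to share utilities fairly, instead of bandwidths. Layers make utility functions discontinuous, and a maxmin fair allocation may then fail to exist. Sarkar and Tassiulas [8] use the weaker notion of maximal fairness, which agrees with maxmin fairness whenever the latter is attainable. Their main result is that a maximally fair allocation can be computed in at most $M+|\mathcal L|M^2$ iterations. The proof takes twelve lemmas, and much of it tracks a separate control parameter on each link.

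We prove this result in the same model, with the bound improved to $M$. One utility level is raised for the whole network. When it can rise no further, we stop just below it and offer the last step to the receivers one at a time. At least one receiver is then unable to increase its utility. That receiver is already treated fairly, since any higher utility for it would be at least the current level, and nobody has been raised above that level.

The same ideas apply to the algorithm of [8] itself. We prove its fairness theorem as stated. Its termination theorem is false if the link control parameters are chosen arbitrarily within the range that [8] permits. We prove that theorem, with the original bound, under a rule that can always be followed.

The closest earlier work is as follows. Progressive filling is the classical method for maxmin fair rates [1]. It has been adapted to strictly increasing utilities in unicast networks [2, 3] and to multirate multicast [5]. Radunović and Le Boudec [4] explain its success through the free disposal property of the feasible set, which we also use. Sarkar and Tassiulas treated layers of equal bandwidth in [7]. We know of no proof for general utilities other than [8].

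From [8] we take the model, the notion of saturation, and the idea of granting single steps to break a deadlock. The choice of a smallest changed component in Lemma 1 is used in [8], where it is credited to [6]. The termination argument of Section 6 is a corrected and shortened form of Lemmas 7 and 8 of [8]. No result from these papers is assumed in our proofs.

Sections 2 and 3 describe the utilities and the network. Section 4 gives the algorithm and the two main theorems, and Section 5 proves them. Section 6 treats the original algorithm and is not needed for those proofs. Section 7 concludes.

## 2 Allocation of Utilities

Session $i$ has a nondecreasing utility function $u_i:[0,\infty)\to[0,\infty)$, with range $A_i$. We make the five assumptions of [8].

1. $A_i$ is unbounded.
2. $A_i\cap[0,\theta]$ has a maximum for every $\theta\ge0$.
3. $A_i\cap(\theta,\infty)$ has a minimum for every $\theta\notin A_i$.
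4. For every $a\in A_i$ there is a least bandwidth $\Upsilon_i(a)$ with utility $a$.
5. $\Upsilon_i$ is strictly increasing and right continuous on $A_i$.

By (2) and (3), $A_i$ is closed and contains $0$. The function $\Upsilon_i$ is unbounded, because $\Upsilon_i(a)\le b$ implies $a\le u_i(b)$. It is also left continuous, and hence continuous on $A_i$. Indeed, let $a_n\uparrow a$ in $A_i$ and put $b=\lim\Upsilon_i(a_n)\le\Upsilon_i(a)$. Then $u_i(b)\ge a_n$ for all $n$, so $u_i(b)\ge a$ and $\Upsilon_i(a)\le b$.

For $\theta\ge 0$ define
$$\Phi_i(\theta)=\max\big(A_i\cap[0,\theta]\big),\qquad \Phi_i^-(\theta)=\sup\big(A_i\cap[0,\theta)\big),\qquad \Psi_i(\theta)=\inf\big(A_i\cap(\theta,\infty)\big),$$
with $\Phi_i^-(0)=0$. These functions are nondecreasing. Since $A_i$ is closed, they take values in $A_i$, and $\Phi_i$ is right continuous with left limits $\Phi_i^-$.

*Remark.* Monotonicity of $u_i$ is part of the model of [8], where it is described as a consequence of (1)–(5). It has to be assumed separately. The function equal to $b$ on $[0,1)$, to $0$ on $[1,2)$ and to $b-1$ on $[2,\infty)$ satisfies (1)–(5). On a link of capacity $1$ its feasible utilities form the interval $[0,1)$, and none of them is maximally fair.

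## 3 Network Model

The letters $s$ and $j$ denote receivers (the virtual sessions of [8]), and $i$ denotes a session. Receiver $s$ belongs to session $\chi(s)$, crosses a nonempty set $L_s\subseteq\mathcal L$ of links, and has a minimum utility $\mu_s\in A_{\chi(s)}$. We abbreviate $A_{\chi(s)},\Phi_{\chi(s)},\dots$ to $A_s,\Phi_s,\dots$.

An *allocation* is a vector $r$ with $r_s\in A_s$ and $r_s\ge\mu_s$ for all $s$. Vectors are compared componentwise, and $\vee$ is the componentwise maximum. Let $n(l)$ be the set of sessions crossing link $l$. The session link utilities and the load on $l$ are
$$\lambda_{il}(r)=\max\{r_s:\chi(s)=i,\ l\in L_s\},\qquad B_l(r)=\sum_{i\in n(l)}\Upsilon_i(\lambda_{il}(r)).$$
The load is continuous and nondecreasing in $r$. We say that $r$ *fits* $l$ if $B_l(r)$ is at most the capacity $C_l$. An allocation is *feasible* if it fits every link.

As in [8], we assume that a feasible allocation exists, so $\mu$ is feasible. Also as in [8], a maximum utility $p_s$ is represented by a private link of capacity $\Upsilon_s(\Phi_s(p_s))$, which we count in $\mathcal L$.

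An allocation $z$ is *fairer* than $r$ if $z\ne r$ and, for each $s$ with $z_s<r_s$, some $j$ has $r_j<z_j\le z_s$. A feasible allocation is *maximally fair* if no feasible allocation is fairer than it. It is *maxmin fair* if it is fairer than every other feasible allocation.

Receiver $s$ is *saturated* at a feasible $y$ if no feasible $z\ge y$ has $z_s>y_s$. Equivalently, $y_s$ alone cannot be raised without losing feasibility. A saturated receiver stays saturated when $y$ increases to another feasible allocation.

This is the saturation condition of [8]. Raising $y_s$ to the next utility, or by a small enough amount if there is no next one, affects only the links $l\in L_s$ with $y_s=\lambda_{\chi(s)l}(y)$. If $\Psi_s(y_s)>y_s$, then $s$ is saturated exactly when the step to $\Psi_s(y_s)$ overloads one of these links. If $\Psi_s(y_s)=y_s$, then $s$ is saturated exactly when one of them is full, because $\Upsilon_s$ is continuous and strictly increasing.

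## 4 Algorithm for Computing a Maximally Fair Allocation

The algorithm maintains a feasible allocation $r$ and a set $S$ of receivers that may still be raised. Filling $S$ to the level $\theta\ge0$ gives the allocation
$$x_s(\theta)=\begin{cases}\max(r_s,\Phi_s(\theta)),&s\in S,\\ r_s,&s\notin S.\end{cases}$$
Define $x^-(\theta)$ in the same way, with $\Phi_s^-$ in place of $\Phi_s$. Within an iteration, $x$ and $x^-$ refer to the values of $r$ and $S$ at its start.

**Algorithm A.** Start with $r=\mu$ and $S=\{1,\dots,M\}$. Repeat the following steps until $S$ is empty, and output $r$.

1. Compute the level $\tau=\sup\{\theta: x(\theta)\text{ is feasible}\}$.
2. Set $y=x^-(\tau)$. For each $s\in S$ in turn, raise $y_s$ to $x_s(\tau)$ if this leaves $y$ feasible.
3. Set $r=y$, and delete from $S$ the receivers that are saturated at $y$.

*Example 4.1:* Two sessions with one receiver each share a link of capacity $3/2$. Let $u_1(b)=\lfloor b\rfloor$, $u_2(b)=b$ and $\mu=0$. The first level is $\tau=1$, and $x^-(1)=(0,1)$. The step of receiver 1 is refused, and this receiver is deleted. The second level is $3/2$, and the output is $(0,3/2)$.

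The following theorems hold for every network that satisfies the assumptions of Sections 2 and 3.

**Theorem 1 (Finite Termination)** *Algorithm A stops after at most $M$ iterations.*

**Theorem 2 (Maximal Fairness)** *The output of Algorithm A is maximally fair. If a maxmin fair allocation exists, it is the output.*

An iteration needs no computation beyond those used in [8]. The level $\tau$ is the least of the numbers
$$\alpha_l=\sup\{\theta:x(\theta)\text{ fits }l\},$$
taken over the links crossed by receivers in $S$, and [8] computes these numbers in every iteration. If the loads and session link utilities are stored, steps 2 and 3 take $O(|\mathcal L|M)$ operations and evaluations of the functions of Section 2. In the cost model of [8], where an iteration costs $O(|\mathcal L|M)$, the total is $O(|\mathcal L|M^2)$ instead of $O(|\mathcal L|^2M^3)$.

## 5 Proof of Theorems 1 and 2

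### 5.1 General Properties

The first lemma reduces fairness to a condition that can be checked for each receiver at the moment it is deleted. Call $s$ *blocked* at a feasible $y$ if no feasible $z$ satisfies
$$z_s>y_s\qquad\text{and}\qquad z_j\ge\min(y_j,z_s)\ \text{ for all } j. \tag{1}$$

**Lemma 1** *Let $r$ be feasible, and let each receiver be blocked at some feasible $y\le r$, which may depend on the receiver. Then $r$ is maximally fair, and it equals the maxmin fair allocation if there is one.*

**Proof of Lemma 1:** Suppose that a feasible $z$ is fairer than $r$. Among the components where $z$ and $r$ differ, choose $s$ with $z_s$ least, breaking ties in favor of a component with $z_s>r_s$. If $z_s<r_s$, some $j$ has $r_j<z_j\le z_s$, contrary to this choice. So $z_s>r_s$, and every $j$ has $z_j=r_j$ or $z_j\ge z_s$. Then (1) holds for every $y\le r$, which contradicts the hypothesis on $s$.

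A maxmin fair allocation different from $r$ would be fairer than $r$. This gives the last claim. □

The second lemma says that a feasible level can be raised unless some receiver is saturated. It holds for any feasible $r$ and any $S$.

**Lemma 2** *If $x(\theta)$ is feasible and no receiver in $S$ is saturated at $x(\theta)$, then $x(\theta')$ is feasible for some $\theta'>\theta$.*

**Proof of Lemma 2:** Put $y=x(\theta)$. As $\theta'\downarrow\theta$ we have $x(\theta')\to y$. So, for $\theta'$ close to $\theta$, the allocation $x(\theta')$ fits every link that is not full under $y$.

Let $l$ be full. A receiver $s\in S$ that crosses $l$ has $y_s<\lambda_{\chi(s)l}(y)$, since otherwise any increase of $y_s$ would overload $l$. These strict inequalities persist for $\theta'$ close to $\theta$, so the load on $l$ does not change. □

The third lemma records the effect of one iteration.

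**Lemma 3** *In every iteration of Algorithm A, $\tau$ is finite, and step 2 produces a feasible $y\ge r$ such that*

*(a) for $s\in S$, every element of $A_s$ greater than $y_s$ is at least $\tau$;*

*(b) $y_j\le\max(\mu_j,\tau)$ for all $j$.*

**Proof of Lemma 3:** By induction, $x(0)=r$ is feasible. The level $\tau$ is finite because the $A_i$ and the $\Upsilon_i$ are unbounded. Since $x(\theta)$ is feasible for all $\theta<\tau$, continuity of the loads shows that $x^-(\tau)$ is feasible. Hence $y$ is feasible, and
$$r\le x^-(\tau)\le y\le x(\tau).$$
The middle inequality gives (a). It also shows that in the next iteration $x(\theta)=y$ for all $\theta<\tau$, so the levels never decrease. Now (b) follows by induction from the last inequality. □

### 5.2 Proof of the Finite-Termination Theorem

**Proof of Theorem 1:** We show that every iteration deletes a receiver. If $y=x(\tau)$, this follows from Lemma 2 and the definition of $\tau$.

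Otherwise some $s\in S$ has $y_s<x_s(\tau)$. Then $x_s(\tau)=\Phi_s(\tau)\le\tau$, so by Lemma 3(a), $x_s(\tau)$ is the least element of $A_s$ above $y_s$. Step 2 found the step to $x_s(\tau)$ infeasible at an allocation no larger than $y$. The step is therefore infeasible at $y$, and $s$ is saturated. □

### 5.3 Proof of the Maximal-Fairness Theorem

**Proof of Theorem 2:** Let $s$ be deleted in an iteration with level $\tau$ and allocation $y$. Suppose that a feasible $z$ satisfies (1). By Lemma 3(a), $z_s\ge\tau$. Hence, for every $j$,
$$z_j\ge\max\big(\mu_j,\min(y_j,\tau)\big)\ge y_j,$$
where the last inequality is Lemma 3(b). Thus $z\ge y$ and $z_s>y_s$, although $s$ is saturated at $y$. So $s$ is blocked at $y$. The output is at least $y$, and Lemma 1 applies. □

## 6 The Algorithm of Sarkar and Tassiulas

### 6.1 The Algorithm and Its Free Parameters

We restate the algorithm of [8] in our notation. Let $\Xi_l$ be the set of sessions that have a receiver in $S$ crossing $l$, and call $l$ *active* if $\Xi_l\neq\emptyset$. Then
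$$\lambda_{il}(x(\theta))=\begin{cases}\max(\lambda_{il}(r),\Phi_i(\theta)),&i\in\Xi_l,\\ \lambda_{il}(r),&i\in n(l)\setminus\Xi_l.\end{cases}\tag{2}$$
So $B_l(x(\theta))$ is the sum that appears in step 3 of [8]. Say that $i\in\Xi_l$ *jumps* on $l$ if (2) is discontinuous at $\theta=\alpha_l$. In that case $\lambda_{il}(r)<\alpha_l$ and $\Phi_i^-(\alpha_l)<\Phi_i(\alpha_l)=\alpha_l$.

**Algorithm B** [8]. Start with $r=\mu$, $S=\{1,\dots,M\}$ and all $\eta_l=0$. Repeat the following steps until $S$ is empty, and output $r$.

1. For each active $l$, set $\eta_l=\alpha_l$ if $x(\alpha_l)$ fits $l$. Otherwise choose $\eta_l<\alpha_l$ such that

   (a) $\eta_l$ is at least its previous value and at least $\min_{i\in\Xi_l}\lambda_{il}(r)$;

   (b) $\eta_l\ge\lambda_{il}(r)$ and $A_i\cap(\eta_l,\alpha_l)=\emptyset$ for each $i$ that jumps on $l$.

2. Put $\omega_s=\min_{l\in L_s}\lambda_{\chi(s)l}(x(\eta_l))$ for $s\in S$, and $\omega_s=r_s$ for $s\notin S$. Set $y=\omega$.

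3. Call $l\in L_s$ *critical* for $s$ if $\Phi_s(\eta_l)=\omega_s$. If no receiver in $S$ is saturated at $\omega$, look for $s\in S$ such that

   (i) $\omega_s=\Phi_s(\min_{l\in L_s}\eta_l)$ and $\omega_s<\Psi_s(\omega_s)$;

   (ii) some critical $l$ has $\lambda_{\chi(s)l}(\omega)=\omega_s$ and $A_s\cap(\eta_l,\alpha_l)=\emptyset$;

   (iii) every critical $l$ has $\lambda_{il}(\omega)=\lambda_{il}(x(\eta_l))$ for all $i\in n(l)$.

   If there is such a receiver, *increment* one of them by setting $y_s=\Psi_s(\omega_s)$.

4. Set $r=y$, and delete from $S$ the receivers that are saturated at $y$.

The choices in step 1 cannot be left completely free.

*Example 6.1:* Replace the link of Example 4.1 by two links in series, each of capacity $3/2$. At $r=(0,0)$ both links have $B_l(x(\theta))=\lfloor\theta\rfloor+\theta$. So $\alpha_l=1$, and any $\eta_l\in[0,1)$ is allowed. Choose $0$ on the first link and $1/2$ on the second. Then $\omega=(0,0)$, and neither receiver is saturated. Receiver 2 fails (i), and receiver 1 fails (iii) on the second link. Nothing changes, and the same choices can be repeated forever.

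The gap in [8] lies in case 2 of the proof of its Lemma 7. There the equality $\Phi_i(\eta_l)=\Phi_i(\eta_{l_{\min}})$ is known for one session but is used for all of them. We remove the difficulty with the following rule, in which $\tau$ is the least $\alpha_l$ over the active links.

**Rule R.** *Take $\eta_l\ge\tau$ on every active link that $x(\tau)$ fits, and use one common value of $\eta_l$ on all other active links.*

**Theorem 3** *Under the assumptions of Sections 2 and 3, Algorithm B has the following properties.*

1. *For any allowed choices, if it stops, its output is maximally fair, and is the maxmin fair allocation if one exists.*
2. *Rule R can always be followed. If it is followed, the algorithm stops after at most $M+|\mathcal L|M^2$ iterations.*

### 6.2 Proof of Theorem 3

The next lemma takes the place of Lemma 3. Observe first that step 2 gives $\omega\ge r$ and
$$\lambda_{il}(\omega)\le\lambda_{il}(x(\eta_l))\qquad\text{for all active } l \text{ and } i\in n(l).\tag{3}$$
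Also, if $\eta_l\ge\theta$ for all active $l$, then $\omega\ge x(\theta)$.

**Lemma 4** *In every iteration, step 1 can be carried out, and this can be done in accordance with Rule R. For any allowed choices, $\omega$ and $y$ are feasible, and every active $l$ satisfies*
$$B_l\big(y\vee x(\eta_l)\big)\le C_l,\tag{4}$$
$$\lambda_{il}(y)\le\max\big(\lambda_{il}(\mu),\Psi_i(\eta_l)\big)\qquad\text{for all } i\in n(l).\tag{5}$$

**Proof of Lemma 4:** Assume inductively that $r$ is feasible and that $x(\theta)$ fits $l$ when $\theta$ is the previous value of $\eta_l$. By (2), $x(\theta)$ also fits $l$ when $\theta=\min_{i\in\Xi_l}\lambda_{il}(r)$. So if $x(\alpha_l)$ does not fit $l$, both lower bounds in (a) are less than $\alpha_l$, and every $\eta_l$ close enough below $\alpha_l$ satisfies (a) and (b). Taking $\eta_l=\alpha_l-\varepsilon$ on all such links, with one sufficiently small $\varepsilon>0$, obeys Rule R. For any allowed choice, $x(\eta_l)$ fits $l$ and $\eta_l$ has not decreased.

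By (3), $\omega$ is feasible. An increment moves an unsaturated receiver to its next utility, so $y$ is feasible too.

If $l$ is critical for an incremented receiver, (iii) gives $\lambda_{il}(y)\ge\lambda_{il}(x(\eta_l))$ for all $i$. Otherwise (3) remains true with $y$ in place of $\omega$. Indeed, an incremented $s$ that crosses $l$ then has $\Phi_s(\eta_l)>\omega_s$ by (i), and hence $\Phi_s(\eta_l)\ge y_s$. So $y\vee x(\eta_l)$ has the same load on $l$ as either $y$ or $x(\eta_l)$, which proves (4). With the updated $r$ and $S$, filling to the level $\eta_l$ gives at most $y\vee x(\eta_l)$, so the induction continues.

Finally, (2) and (3) give $\lambda_{il}(\omega)\le\max(\lambda_{il}(r),\Psi_i(\eta_l))$. By (i), an incremented $s$ that crosses $l$ has $y_s\le\Psi_s(\eta_l)$. Since $\eta_l$ never decreases, (5) follows by induction. □

**Proof of Theorem 3, part 1:** Let $s$ be deleted at $y$. By Lemma 1, it suffices to show that $s$ is blocked at $y$. Suppose that a feasible $z$ satisfies (1), and let $\tilde y$ be $y$ with $y_s$ replaced by $z_s$. We show that $\tilde y$ fits every $l\in L_s$, which contradicts the saturation of $s$.

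If $z_s\le\eta_l$, then $\tilde y\le y\vee x(\eta_l)$, and (4) applies.

Let $z_s>\eta_l$, and consider a receiver $j$ of session $i$ that crosses $l$. By (1), either $z_j\ge y_j$ or $z_j>\eta_l$. In the second case $z_j\ge\Psi_i(\eta_l)$, and (5) together with $z\ge\mu$ gives $\lambda_{il}(z)\ge\lambda_{il}(y)$. In both cases $\lambda_{il}(z)\ge y_j$. Since also $\tilde y_s=z_s$, we obtain $B_l(\tilde y)\le B_l(z)\le C_l$. □

**Proof of Theorem 3, part 2:** Rule R can be followed by Lemma 4. We first show that, under this rule, every iteration makes a deletion or an increment.

Suppose that $x(\tau)$ is feasible. Then Rule R gives $\omega\ge x(\tau)$. By Lemma 2, some $s\in S$ is saturated at $x(\tau)$, and hence at $\omega$. It is deleted.

Suppose instead that $x(\tau)$ does not fit some link $l$. Then $\alpha_l=\tau$, and $\eta_l$ is the common value $\eta<\tau$ of Rule R. Thus $\omega\ge x(\eta)$. Since $x(\theta)$ fits $l$ for all $\theta<\tau$, some session $i$ jumps on $l$. Take a receiver $s\in S$ of this session that crosses $l$. By (b) and (3),
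$$\omega_s=\lambda_{il}(\omega)=\Phi_i(\eta)<\tau=\Psi_i(\omega_s),$$
so (i) and (ii) hold. A link with parameter at least $\tau$ is not critical for $s$, because $\tau\in A_i$. So every critical link has parameter $\eta$, and (iii) follows from (3) and $\omega\ge x(\eta)$. Hence step 3 makes an increment, unless some receiver in $S$ is saturated at $\omega$ and is deleted.

At most $M$ iterations make a deletion. Charge each increment to the triple $(s,l,\Xi_l)$, where $l$ is a link as in (ii). The set $\Xi_l$ only shrinks, so it takes at most $M$ nonempty values, and at most $|\mathcal L|M^2$ triples can occur. It remains to show that no triple is charged twice.

Suppose that a later iteration, marked by primes, charges the same triple. Then
$$v:=\Phi_s(\eta_l')=\omega'_s\ge\Psi_s(\omega_s)>\omega_s=\Phi_s(\eta_l).$$
Since $v\in A_s$, this gives $v>\eta_l$. Since $v\le\eta'_l$, $r\le r'$ and $\Xi_l=\Xi_l'$, equation (2) gives $B_l(x(v))\le B_l(x'(\eta_l'))\le C_l$. So $v\le\alpha_l$, and (ii) forces $v=\alpha_l$. But then $x(\alpha_l)$ fits $l$, and step 1 would have set $\eta_l=v$. This is a contradiction. □

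## 7 Conclusion and Discussion

For the nondecreasing utilities of Section 2, a single network-wide level gives a maximally fair allocation in at most $M$ iterations. The proof needs neither bottleneck links nor a count of increments. Separate link parameters, as in [8], give the same fairness guarantee, but their choice must be constrained to ensure termination.

Both Algorithm A and Rule R use the network-wide minimum $\tau$, whereas [8] was designed with distributed implementation in mind. It would be interesting to find a rule that uses only information along each receiver's path and keeps the number of iterations linear in $M$.
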